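# EXACT CONDITIONS AND WIDTH BOUNDS FOR THE REPRESENTATION OF FIRST ORDER DYNAMICAL SYSTEMS BY NEURAL NETWORKS, AND AN OBSTRUCTION IN HIGHER ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dynamical system is *representable* if sigmoidal networks of the same order can be topologically equivalent to it and follow all its trajectories, for all positive time, with any accuracy ε. We characterize the representable first order systems among the Lipschitz fields on a compact interval that do not vanish at its ends. Suppose further that the field has smoothness s > 1, with s > m at each sink of multiplicity m and s > 2m − 1 at every other equilibrium of multiplicity m. Then $O(\varepsilon^{-1/(s+1)})$ neurons suffice, and the threshold 2m − 1 is sharp. This width is optimal in the worst case, up to a logarithm, among networks whose speed is at least a fixed power of ε on an interval without equilibria. In order two or more, a generic smooth Morse–Smale field pointing into a ball is representable if and only if it has no saddles and all its closed orbits attract.

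## 1. Introduction

Recurrent neural networks approximate trajectories of dynamical systems over bounded time intervals (Funahashi and Nakamura [4]). Results for unbounded time need further hypotheses. Hanson and Raginsky [6] treat stable systems, which forget their initial condition. Ságodi and Park [14] treat multistable systems, including Morse–Smale ones, but discard a set of initial conditions of small measure. Pacifico et al. [10] show that finitely many equilibria can be prescribed exactly without losing uniform approximation of the vector field.

The closest work to ours is that of Luzardo, Chassiakos and Rumbos [8]. They introduced the more demanding notion of *representation*: topological equivalence together with approximation for all time from every initial condition. Their Theorem 3.2 shows that a network can match any finite number of derivatives at a point. They use it to reproduce the vanishing derivatives at degenerate equilibria, and conclude that first order systems with finitely many equilibria can be represented. They give no estimate of the trajectory error, and they leave higher order systems open.

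Reproducing the orbit structure does not control the time that a trajectory needs to escape from an equilibrium. This time is unbounded, yet it must be reproduced with a small *absolute* error. For this reason the conclusion of [8] needs additional hypotheses, even for structurally stable systems.

For Lipschitz fields that do not vanish at the ends of the interval, we find the necessary and sufficient condition (Theorem 3.2). Above the smoothness threshold (3), we obtain an error $O(k^{-s-1})$ with k neurons, for all initial conditions and all positive time (Theorem 3.1). The usual static approximation rate, combined with Gronwall's inequality, gives only $O(k^{-s})$ on a bounded time interval. Theorem 3.3 shows that our exponent is optimal, with no bound on the weights, for networks that do not nearly stop on a given interval free of equilibria. Finally, Theorem 3.4 answers the higher order question for generic smooth Morse–Smale fields pointing into a ball, and hence for generic smooth fields pointing into a disc.

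## 2. Flow Approximation of Scalar Differential Equations

Let f and g be Lipschitz on $I=[a,b]$. We always assume $f(a)f(b)\neq0$. Let $\varphi_t$ and $\psi_t$ be the flows of $\dot x=f(x)$ and $\dot x=g(x)$, where an orbit is stopped when it is about to leave I. Put

$$d(f,g)=\sup_{x\in I,\ t\ge0}|\varphi_t(x)-\psi_t(x)|.\tag{1}$$

The systems are *topologically equivalent* if a homeomorphism of I takes orbits to orbits and preserves their direction. This holds in particular when f and g have the same zeros and signs.

Suppose that the zero set Z of f is finite. We call the components of $I\setminus Z$ *passages*. By symmetry, we write each argument for a passage with ends p < q on which f > 0. If p is an equilibrium, this passage is a *repelling side* of p. An equilibrium is a *sink*, is *semi-stable*, or is a *source* according as it has zero, one or two repelling sides. Where g > 0 as well, the difference of travel times is

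$$\Delta(x,z)=\int_x^z\Big(\frac1f-\frac1g\Big).\tag{2}$$

**Proposition 2.1.** Suppose that $[y-\varepsilon,y+\varepsilon]\subset(p,q)$ and $d(f,g)\le\varepsilon$. Then g > 0 on (p, y], and

$$|\Delta(x,y)|\le \frac{\varepsilon}{\min_{[y-\varepsilon,y+\varepsilon]}f}\qquad(p<x\le y).$$

**Proof.** Since $\varphi_t(x)\to q>y+\varepsilon$, the orbit $\psi_t(x)$ eventually passes y. Hence g > 0 on [x, y]. At time $t=\int_x^y1/g$ we have $\psi_t(x)=y$, so $|\varphi_t(x)-y|\le\varepsilon$. Also $t=\int_x^{\varphi_t(x)}1/f$. Therefore $\Delta(x,y)=\int_{\varphi_t(x)}^y1/f$. □

Write $s=\ell+\alpha$, with ℓ an integer and $0<\alpha\le1$. Let $\mathrm{Lip}^s$ be the space of functions whose ℓ-th derivative is α-Hölder, with its usual norm. An equilibrium p has *multiplicity* $m_p$ if the first nonzero derivative of f at p has order $m_p$. Our quantitative hypothesis is that $f\in\mathrm{Lip}^s(I)$ has finitely many equilibria, all of finite multiplicity, and

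$$s>1,\qquad s>m_p\ \text{ at sinks},\qquad s>2m_p-1\ \text{ at all other equilibria}.\tag{3}$$

Fix $\beta<s+1$ such that (3) remains true with β − 1 in place of s. Let $\rho(x)=\operatorname{dist}(x,Z)$, with ρ ≡ 1 if Z is empty. The next result shows that the error in the flow is governed by a weighted *primitive* of the error in the field.

**Proposition 2.2.** Assume (3). Let $g=f+E'+e$ be Lipschitz, with $E\in C^1(I)$ and

$$|E|\le\lambda\rho^{\beta},\qquad |E'|\le\sqrt\lambda\,\rho^{\beta-1},\qquad |e|\le\lambda\rho^{\beta-1}.\tag{4}$$

If λ is small enough, then g has the same zeros and signs as f, and $d(f,g)\le C\lambda$. Neither C nor the required smallness of λ depends on g.

**Proof.** Taylor's formula at the equilibria gives $\rho^{\beta-1}\le C|f|$ and $\rho|f'|\le C|f|$. Thus $u=g-f$ satisfies $|u|\le2\sqrt\lambda\rho^{\beta-1}\le|f|/2$ for small λ. This proves the first assertion.

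Consider a passage. Let m and μ be the multiplicities of p and q, taken to be zero at an end of I. Then f(y) and g(y) are comparable to $(y-p)^m v(y)$, where $v(y)=(q-y)^\mu$ is nonincreasing. Put

$$W=v\rho^{\beta-1}/f^2 .$$

The function W is bounded near q, because β − 1 > μ. If p is an equilibrium, it is not a sink, so β > 2m; near p we have $W=O((y-p)^{\beta-1-2m})$. Consequently W is integrable and ρW is bounded on the passage.

Use $1/f-1/g=u/f^2-u^2/(f^2g)$ and integrate by parts:

$$\Delta(x,z)=\Big[\frac E{f^2}\Big]_x^z+\int_x^z\Big(\frac{2Ef'}{f^3}+\frac e{f^2}-\frac{u^2}{f^2g}\Big).$$

Here $|E|/f^2\le\lambda\rho W/v$, and each term of the integrand has modulus at most $C\lambda W/v$. Since v is nonincreasing,

$$v(z)\,|\Delta(x,z)|\le C\lambda\qquad(x\le z).$$

If $\varphi_t(x)\ne\psi_t(x)$, let z be the smaller of the two. The leading orbit passed z at time $t-|\Delta(x,z)|$, and since then its speed has been at most Cv(z). The distance between the orbits is therefore at most Cλ. Points of Z are fixed by both flows. □

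## 3. Dynamical neural networks and the systems they can represent

As in [8], a dynamical neural network of order n with k neurons is

$$\dot x=N(x)=\sum_{i=1}^k c_i\,\sigma(w_i\cdot x+\theta_i),\qquad\sigma(z)=\frac1{1+e^{-z}},\tag{5}$$

where $x,c_i,w_i\in\mathbf R^n$. We call f *representable* if for every ε > 0 some network N is topologically equivalent to f and has $d(f,N)\le\varepsilon$. Until further notice n = 1.

Let $\mathcal T_\nu$ be the set of sums $\sum_iP_i(\tanh(w_ix+\theta_i))$, where the $P_i$ are polynomials and $\sum_i(1+\deg P_i)\le\nu$. Differentiation maps $\mathcal T_\nu$ into $\mathcal T_{2\nu}$. The first lemma uses the standard device of difference quotients (see Pinkus [12]).

**Lemma 3.1.** Let $Z\subset I$ be finite and $L\ge1$ an integer. Every $h\in\mathcal T_\nu$ is a limit in $C^L(I)$ of networks that have at most $\nu+L|Z|$ neurons and agree with h up to order L − 1 on Z.

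**Proof.** We have $\tanh z=2\sigma(2z)-1$. Since $\sigma'=\sigma-\sigma^2$, the derivative $\sigma^{(j)}$ is a polynomial in σ of degree exactly j + 1. Thus $1,\sigma,\dots,\sigma^{(l-1)}$ span the polynomials in σ of degree at most l. As δ → 0, these functions are $C^L$ limits of linear combinations of the l + 1 neurons $\sigma(0)$ and $\sigma(z+j\delta)$, $0\le j<l$. Hence h is a limit of networks with at most ν neurons.

Polynomials in tanh x of degree less than L|Z| interpolate arbitrary derivatives up to order L − 1 on Z. By the preceding paragraph, so does the span of L|Z| fixed neurons, for a sufficiently small fixed δ. Use this span to correct the derivatives on Z. The corrections tend to zero. □

The second lemma distributes the neurons over geometrically decreasing scales, an idea familiar from free-knot spline and rational approximation [3].

**Lemma 3.2.** Let $Z\subset I$ be finite, $2\le\beta<r$, and $F\in\mathrm{Lip}^r(I)$. For every k ≥ 1 there is $G\in\mathcal T_{Ck}$ such that, on I,

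$$|(F-G)^{(j)}|\le Ck^{j-r}\rho^{\beta-j}\qquad(j=0,1,2),$$

where C is independent of k.

**Proof.** Put $L=\lceil r\rceil$. After subtracting a polynomial in tanh x of degree less than L|Z|, we may assume that F vanishes up to order L − 1 on Z. Extend F to a compactly supported function in $\mathrm{Lip}^r(\mathbf R)$. Then $|F^{(j)}(x)|\le C|x-p|^{r-j}$ for $p\in Z$ and j < L.

Let χ be smooth, equal to 1 on [−1, 1] and supported in [−2, 2]. Choose $i_0\ge0$ so that distinct points of Z are more than $8\cdot2^{-i_0}$ apart. Set

$$F_{p,i}(x)=F(x)\big[\chi(2^i(x-p))-\chi(2^{i+1}(x-p))\big]\qquad(p\in Z,\ i\ge i_0).$$

Then $F=F_*+\sum F_{p,i}$. The sum is locally finite off Z, and $F_*$ has compact support disjoint from Z.

Fix p and i, and put $z=2^i(x-p)$ and $y=\tanh z$. As a function of z, the piece $F_{p,i}$ is supported in $1/2\le|z|\le2$ and has $\mathrm{Lip}^r$ norm at most $C2^{-ir}$. Define

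$$\omega(y)=\prod_{p'\in Z}\big(y-\tanh(2^i(p'-p))\big)^L .$$

Points of Z have z = 0 or |z| > 8. Hence |ω| is bounded below on the support, uniformly in i. Thus $H=F_{p,i}/\omega$, as a function of y extended by zero, has norm at most $C2^{-ir}$ in $\mathrm{Lip}^r[-1,1]$.

Let $\nu_i=k\,2^{-i(r-\beta)/(2r)}$. If $\nu_i\ge1$, Jackson's theorem on simultaneous approximation [3] gives a polynomial P of degree at most $\nu_i$ with

$$\max_{[-1,1]}|(H-P)^{(j)}|\le C\nu_i^{\,j-r}\|H\|_{\mathrm{Lip}^r}\qquad(j=0,1,2).$$

If $\nu_i<1$, take P = 0. In both cases put $G_{p,i}=\omega(y)P(y)$.

Write $\zeta=2^i\rho(x)$. Some root of ω, of multiplicity L, lies within ζ of y. Therefore $|\omega^{(l)}(y)|\le C\min(1,\zeta)^{L-l}$ for l ≤ 2. The product and chain rules give

$$\begin{aligned}\Big|\frac{d^j}{dx^j}(F_{p,i}-G_{p,i})\Big|&\le C\,2^{i(j-r)}\max(1,\nu_i)^{j-r}\min(1,\zeta)^{L-j}\\&\le C\,2^{i(j-r)}\nu_i^{\,j-r}\zeta^{\beta-j}\\&\le C\,2^{-i(r-\beta)/2}\,k^{j-r}\rho^{\beta-j}.\end{aligned}$$

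Treat $F_*$ in the same way, with y = tanh x, $\omega=\prod_{p'\in Z}(y-\tanh p')^L$ and degree k. Let G be the sum of the approximants. The error bounds are summable in i, and the resulting estimate extends to Z by continuity. Each nonzero $G_{p,i}$ belongs to $\mathcal T_{C\nu_i}$, and $\sum_i\nu_i\le Ck$. □

**Theorem 3.1.** Let f satisfy (3). For all sufficiently small ε > 0 there is a network N with at most $C\varepsilon^{-1/(s+1)}$ neurons that has the same zeros and signs as f and satisfies

$$d(f,N)\le\varepsilon,\qquad\|N-f\|_{C^1}\le C\varepsilon^{(s-1)/(s+1)}.$$

The constant C is independent of ε.

**Proof.** Apply Lemma 3.2 to a primitive F of f, with r = s + 1, and put E = G − F. Apply Lemma 3.1 to G′ with $L=\lceil s\rceil$. This gives a network

$$N=G'+e=f+E'+e$$

with O(k) neurons. The function e vanishes up to order L − 1 on Z, and its $C^L$ norm is as small as we please. Since $L>\beta-1$ and $s\ge(s+1)/2$, the inequalities (4) hold with $\lambda=Ck^{-s-1}$. The cases j = 1, 2 of Lemma 3.2 also give $\|N-f\|_{C^1}\le Ck^{1-s}$. Apply Proposition 2.2, with k a large multiple of $\varepsilon^{-1/(s+1)}$. □

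**Remark 1.** The constants depend only on I, s, Z, the multiplicities, an upper bound for $\|f\|_{\mathrm{Lip}^s}$, and a positive lower bound for $|f(x)|/\prod_{p}|x-p|^{m_p}$. No bound on the coefficients $c_i$ is asserted.

**Theorem 3.2.** Let f be Lipschitz on I, with $f(a)f(b)\ne0$. Then f is representable if and only if it has finitely many equilibria and, for each equilibrium p that is not a sink, there is a nonzero polynomial $R_p$ without constant term such that:

(i) on every repelling side of p, the improper integral

$$\int_p\Big[\frac1{f(x)}-R_p\Big(\frac1{x-p}\Big)\Big]dx\tag{6}$$

converges at p;

(ii) the degree of $R_p$ is even if p is semi-stable.

**Proof.** *Necessity.* A network equivalent to f is analytic and not identically zero. Hence Z is finite.

Let (p, q) be a repelling side of an equilibrium p, and fix $y\in(p,q)$. Let N be a network equivalent to f with $d(f,N)\le\varepsilon$, where ε is small. By Proposition 2.1, N > 0 on (p, y] and

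$$\Big|\int_x^y\Big(\frac1f-\frac1N\Big)\Big|\le C\varepsilon\qquad(p<x\le y),\tag{7}$$

with C independent of N and ε. Since f is Lipschitz, $\int_x^y1/f\to\infty$ as $x\downarrow p$. Therefore N(p) = 0.

Let $R_p(1/(x-p))$ be the principal part of 1/N at p. It is the same for all these networks: by (7), the difference of two such principal parts has a bounded primitive, and so is zero. Since $1/N-R_p(1/(x-p))$ is analytic at p, the upper and lower limits of the integral in (6) are finite and differ by at most 2Cε. Letting ε → 0 proves (i). At a source the same polynomial serves on both sides, since it comes from the same N.

For every $p'\in Z$, the monotone orbit $\psi_t(p')$ stays within ε of p′. So N has a zero within ε of p′. As N has exactly |Z| zeros, for small ε there is one near each p′ and there are no others. By Proposition 2.1, N has the sign of f at the midpoint of each passage. Thus N does not change sign at a semi-stable p, which proves (ii).

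*Sufficiency.* Near a sink p, take the model field −(x − p). Near any other equilibrium take $1/R_p(1/(x-p))$, which extends analytically to p with a zero of finite multiplicity. These models have the sign of f near p. On a repelling side this follows from (i) and the divergence of $\int1/f$. On the other side of a semi-stable point it follows from (ii).

Fix ε > 0. In each passage choose an interior point y within ε of the end q toward which the flow moves. Choose disjoint closed neighborhoods of the equilibria in (a, b), avoiding these points, on which the models have the sign of f. By (i), we can make them so small that the integrand of (6) has integral of modulus at most ε over every subinterval of a repelling side within them.

Extend the models to a $C^\infty$ field g with the signs of f, such that $\int|1/f-1/g|\le\varepsilon$ over the complement of these neighborhoods. This is possible by $L^1$ approximation of 1/f. Then $|\Delta(x,z)|\le2\varepsilon$ for points $x\le z\le y$ of a passage.

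As long as $\psi_t(x)\le y$, the two orbits are within $2\varepsilon\max|f|$ of each other. Afterwards, and also if x ≥ y, both lie in $[y-2\varepsilon\max|f|,\,q]$. Hence

$$d(f,g)\le\varepsilon(1+2\max|f|).$$

The field g satisfies (3) for large s. Theorem 3.1 and the triangle inequality finish the proof. □

**Remark 2.** A $C^\infty$ field with $f(a)f(b)\ne0$ is representable exactly when it has finitely many equilibria and each of them is a sink or has finite multiplicity. Indeed, at a zero of finite multiplicity Taylor's formula supplies $R_p$, while at a flat zero 1/|f| grows faster than every power.

At a zero of multiplicity m, the polynomial $R_p$ encodes the derivatives of f up to order 2m − 1. The same order appears in the classical normal forms of scalar fields (Takens [15]). Proposition 2.1 of [8] matches derivatives only up to order m − 1.

**Remark 3.** The inequality $s>2m_p-1$ in (3) is sharp for every multiplicity. On [−1/4, 1/4] let

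$$f(x)=x^m+\frac{x^{2m-1}}{\log(1/|x|)},\qquad f(0)=0.$$

This field is $C^{2m-1}$, and its only equilibrium has multiplicity m. On the repelling side x > 0,

$$\frac1{f(x)}=\frac1{x^m}-\frac1{x\log(1/x)}+O\Big(\frac{x^{m-2}}{\log^2x}\Big).$$

The last term is integrable. The middle term contributes $\log\log(1/x)$ to the primitive, and no polynomial $R_0$ can cancel this. So f is not representable. For m = 1 it is a structurally stable $C^1$ field.

We turn to the lower bound. We use Warren's estimate [16], in the form given in [5]: if K ≥ l, then K real polynomials of degree at most D in l variables take at most $(8eDK/l)^l$ sign vectors in $\{-,0,+\}^K$. Applying such estimates to logistic networks on a lattice goes back to Bartlett and Williamson [1] and Maiorov and Meir [9]. Travel times are integrals, which values on a fixed lattice need not control when the weights are unbounded. We therefore adapt the lattice to the network by two-point sampling, an idea from Chor and Goldreich [2].

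**Theorem 3.3.** Let $f_0$ satisfy (3), let $J\subset(a,b)$ be a closed interval of positive length without equilibria, and let δ > 0. There is c > 0 with the following property. For all sufficiently small ε and all $0<\eta\le1$, there is a field f such that:

- f has the same equilibria as $f_0$, equals $f_0$ outside J, and satisfies $\|f-f_0\|_{\mathrm{Lip}^s}\le\delta$;
- every network with $d(f,N)\le\varepsilon$ and $|N|\ge\eta$ on J has at least $c\,\varepsilon^{-1/(s+1)}/\log(1/(\varepsilon\eta))$ neurons.

**Proof.** Assume $f_0>0$ on J. Divide J into M equal cells $J_j$. Let $\chi_j$ be a fixed nonzero, nonnegative smooth bump, rescaled to $J_j$. For $\tau\in\{0,1\}^M$ put

$$f_\tau=f_0+c_1M^{-s}\sum_j\tau_j\chi_j .$$

For small $c_1>0$ all these fields have the first property. The crossing time $\int_{J_j}1/f_\tau$ depends only on $\tau_j$, and its two values differ by at least $c_2M^{-s-1}$.

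If $d(f_\tau,N)\le\varepsilon$, Proposition 2.1 shows that N > 0 on J and that its crossing times are within Cε of those of $f_\tau$. Take $M=\lfloor c_3\varepsilon^{-1/(s+1)}\rfloor$ with $c_3$ small. Then the crossing times of N, known to within $2|J|\varepsilon$, determine τ.

Suppose that each $f_\tau$ admits such a network with at most k neurons and N ≥ η on J. We may assume k ≤ M, since otherwise the desired bound on k holds. Parametrize J affinely by [0, 1], which preserves the form (5), and put $u=\eta/N\in(0,1]$. The crossing times are $|J|/\eta$ times the integrals of u over the cells.

Let $Q=\lceil(\varepsilon\eta)^{-2}\rceil$. For (α, γ) uniform in $[0,1)^2$, the fractional parts $x_\nu$ of $\alpha+\nu\gamma$, $1\le\nu\le Q$, are uniform and pairwise independent. Hence

$$\mathbf E\sum_j\Big(\frac1Q\sum_{\nu:\,x_\nu\in J_j}u(x_\nu)-\int_{J_j}u\Big)^2\le\frac1Q .$$

For each N choose (α, γ) at which the sum is at most 1/Q, and record the integers

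$$\lfloor M(\alpha+\nu\gamma)\rfloor,\qquad\lfloor Qu(x_\nu)\rfloor\qquad(1\le\nu\le Q).$$

Taking the cells half-open, this record determines the cell of each $x_\nu$. It therefore determines each integral of u to within $Q^{-1/2}+Q^{-1}\le2\varepsilon\eta$, and hence determines τ.

We count the records. The first list is determined by the signs of at most MQ(Q + 1) affine functions of (α, γ). Since M ≤ Q, it has at most $Q^C$ possible values. Fix one. It determines the integers $l_\nu=\lfloor\alpha+\nu\gamma\rfloor\in[0,Q]$, and

$$N(x_\nu)=\sum_{i=1}^k\frac{c_i}{1+A_iB_i^{\nu}D_i^{l_\nu}},\qquad A_i=e^{-w_i\alpha-\theta_i},\quad B_i=e^{-w_i\gamma},\quad D_i=e^{w_i}.$$

The second list is determined by the signs of $Q\eta-lN(x_\nu)$ for $1\le l,\nu\le Q$. After clearing the positive denominators, these are $Q^2\ge4k$ polynomials of degree at most k(2Q + 2) in the 4k variables $c_i,A_i,B_i,D_i$. Warren's estimate allows at most $(CQ^3)^{4k}$ second lists.

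Altogether $2^M\le Q^{Ck}$, so $k\ge c'M/\log Q$. Thus some $f_\tau$ has the second property. □

**Remark 4.** With $\eta=\varepsilon^A$, for any fixed A > 0, Theorems 3.1 and 3.3 differ by one logarithm. The restriction $|N|\ge\varepsilon^A$ on J holds, for small ε, for all networks in a small uniform neighborhood of f. These include the networks of Theorem 3.1 and the $C^1$-close networks admitted in [8].

Now let n ≥ 2 and let D be a closed ball in $\mathbf R^n$. Let $\mathcal X$ be the space of $C^\infty$ fields on D that point strictly inward on the boundary, with the $C^\infty$ topology. Define d and representability as before, with D in place of I and with networks belonging to $\mathcal X$.

A field is *Morse–Smale* if its nonwandering set consists of finitely many hyperbolic equilibria and closed orbits whose stable and unstable manifolds meet transversally. Such fields form an open subset of $\mathcal X$, and each is topologically equivalent to all fields sufficiently $C^1$-close to it [11], [13]. The matching of periods in the next proof is also used in [14].

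**Theorem 3.4.** Let n ≥ 2.

(i) Among the fields in $\mathcal X$ that have a hyperbolic saddle or a non-attracting hyperbolic closed orbit, the representable ones form a meagre set.

(ii) Every Morse–Smale field in $\mathcal X$ with no saddles and no non-attracting closed orbits is representable.

**Proof.** (i) Let $f_0$ have such a saddle or closed orbit Λ. Let $U_j$ be the open jδ-neighborhood of Λ. By the stable manifold theorem and its continuous dependence on the field [11], we can choose $0<\varepsilon<\delta$ and an open neighborhood $\mathcal U$ of $f_0$ such that $U_3\subset D$ and, for each $f\in\mathcal U$:

- the set S(f) of points whose forward orbits stay in $U_3$ lies in an embedded smooth submanifold of positive codimension;
- some point x has a forward orbit that lies in $U_1$ and has diameter greater than 2ε.

Countably many such neighborhoods cover the fields in question. It therefore suffices to show that

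$$\mathcal F_k=\{f\in\mathcal U:\ d(f,N)\le\varepsilon\text{ for some }N\in\mathcal X\text{ with }k\text{ neurons}\}$$

is meagre for each k. The function d is lower semicontinuous, and the admissible parameters form a countable union of compact sets. So $\mathcal F_k$ is a countable union of relatively closed sets. We show that it has empty interior.

First suppose that $d(f,N)\le\varepsilon$ and that x is as above. Then N(x) ≠ 0, because of the diameter of the orbit. The N-orbit of x stays in $U_2$, so the f-orbit of each of its points stays in $U_3$. Thus

$$N(x)\ne0,\qquad\psi_t(x)\in S(f)\quad(t\ge0).\tag{8}$$

Now fix $f\in\mathcal U$ and its point x. Choose coordinates $(u,v)\in\mathbf R\times\mathbf R^{n-1}$ on a neighborhood $V\subset U_1$ of x such that u = 0 on $S(f)\cap V$. Let χ be a cutoff supported in V and equal to 1 near x. Let Π be the space of polynomials on $\mathbf R^n$ of degree at most $r=(2n+1)k+n$.

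For small $P\in\Pi$, the map $(u,v)\mapsto(u+\chi P,v)$ extends by the identity to a diffeomorphism $H_P$ of D. It preserves $U_1$ and $U_3$. The pullback $f_P$ of f by $H_P$ tends to f as P → 0, and $S(f_P)=H_P^{-1}S(f)$.

If $f_P\in\mathcal F_k$ and P is small, (8) applies to $f_P$ at $y=H_P^{-1}(x)$. It gives a network with k neurons such that

$$N(y)\ne0,\qquad\frac{d^j}{dt^j}(u+P)(\psi_t(y))\Big|_{t=0}=0\quad(0\le j\le r).\tag{9}$$

For fixed N and y these are r + 1 independent affine conditions on P. To see this, test them on the powers of an affine function that vanishes at y and has nonzero derivative along N(y).

The network parameters and y together have r coordinates. Hence the solutions of (9), in the parameters, y and P, form a manifold of dimension $\dim\Pi-1$. Its projection to Π has measure zero. So $f_P\notin\mathcal F_k$ for some arbitrarily small P.

(ii) The basins of the sinks and closed orbits are disjoint and relatively open. They cover the complement of the sources in D, which is connected. Thus there is exactly one attractor A.

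Around each source p choose a small ball $B_p$ in an adapted norm. For some λ > 0, the distance to p grows at exponential rate at least λ in $B_p$, for every field $C^1$-close to f that vanishes at p. Let L be a Lipschitz constant of f, and choose an integer r ≥ 2 with rλ > L.

Networks form a dense linear subspace of $C^r(D,\mathbf R^n)$ [7]. In particular, a fixed finite-dimensional space of networks realizes all derivatives up to order r at the sources. After correction from this space, we obtain networks $N_i\to f$ in $C^r$ that agree with f up to order r there.

If A is a closed orbit of period T, we can also arrange that its continuation for $N_i$ has period T. Take a cutoff χ equal to 1 near A and to 0 near the sources. Approximate χf in the same way by networks $M_i$. The period for $f+\mu\chi f$ is $T/(1+\mu)$, and it depends continuously on the field. The intermediate value theorem gives $\mu_i\to0$ for which $N_i+\mu_iM_i$ has period T. Rename this network $N_i$.

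For large i, $N_i$ belongs to $\mathcal X$ and is equivalent to f. Let $\psi^i$ be its flow. If $x\in B_p$, then until $\psi^i_t(x)$ leaves $B_p$, Gronwall's inequality gives

$$|\varphi_t(x)-\psi^i_t(x)|\le\int_0^te^{L(t-\tau)}|(N_i-f)(\psi^i_\tau(x))|\,d\tau\le C\|N_i-f\|_{C^r}\int_0^te^{(L-r\lambda)(t-\tau)}d\tau .$$

This tends to zero uniformly in x and t. By compactness, it remains to show that

$$\sup_{t\ge0}|\varphi_t(y_i)-\psi^i_t(y_i')|\to0\tag{10}$$

whenever $y_i$ and $y_i'$ tend to a common point y that is not a source.

If A is a sink, (10) follows from continuous dependence in finite time and the existence of arbitrarily small trapping neighborhoods of A.

If A is a closed orbit, take a small transversal through a point $z\in A$. In a suitable norm, the return maps of f and $N_i$ contract with a common ratio less than 1. Their return times are uniformly Lipschitz and equal T at the fixed points, which tend to z. Fix a small δ > 0 and take i large. Summing a geometric series shows that an orbit starting on the transversal within δ of z makes its j-th return at time $jT+O(\delta)$, within O(δ) of z, uniformly in j.

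The orbit of y meets the transversal within δ/2 of z at some time $t_0$. So, for large i, both orbits in (10) are within O(δ) of z at all times $t_0+jT$. Continuous dependence on $[0,t_0]$ and on intervals of length T bounds the supremum in (10) by $O(\delta)+o(1)$. As δ is arbitrary, (10) follows. □

**Remark 5.** The proof shows that a generic Morse–Smale field in $\mathcal X$ with more than one attractor is not representable. For n = 2, Morse–Smale fields are dense in $\mathcal X$ [11], and without saddles the index formula leaves exactly one equilibrium. A generic planar field in $\mathcal X$ is therefore representable in precisely two cases: it has a globally attracting sink, or it has one source and one closed orbit that attracts every other point.

## 4. An example

The system simulated in [8] is, on I = [−1.5, 1.5],

$$\dot x=f(x)=\frac{1+3x-4x^3}{10}=\frac{3u^2-2u^3}{5},\qquad u=x+\tfrac12 .$$

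It has a semi-stable equilibrium at p = −1/2 and a hyperbolic sink at 1. Near p,

$$\frac1f=\frac5{3u^2}+\frac{10}{9u}+O(1).$$

Suppose that $d(f,N)<3/4$. Proposition 2.1, with y = 1/4, shows that 1/N has this same principal part. Then $N-f=Nf\,(1/f-1/N)=O(u^4)$, that is,

$$N(p)=N'(p)=0,\qquad N''(p)=\frac65,\qquad N'''(p)=-\frac{12}5.\tag{11}$$

The twelve-neuron construction in [8] imposes the first two conditions but not the last two. A network that misses either of them, by however little, has $d(f,N)\ge3/4$.

Four neurons suffice for every accuracy. Fix distinct $\theta_1,\dots,\theta_4$ and put

$$N_w=\sum_{i=1}^4c_i\,\sigma(wu+\theta_i).$$

The matrix $(\sigma^{(j)}(\theta_i))$, $0\le j\le3$, is invertible by Theorem 3.2 of [8]. Hence (11) has a solution with $c_i=O(w^{-3})$ as $w\downarrow0$. It follows that $N_w^{(4)}=O(w)$. Since f is cubic, $N_w-f=O(wu^4)$ and $N_w'-f'=O(w)$.

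For small w, the only zeros of $N_w$ are therefore the double zero p and a simple sink near 1. So the systems are equivalent. Moreover, for any small δ > 0, $1/N_w-1/f$ tends to zero uniformly outside $(1-\delta,1+\delta)$. That interval is forward invariant for both flows when w is small. The travel time comparison in the proof of Theorem 3.2 gives $\limsup_{w\downarrow0}d(f,N_w)\le2\delta$. Thus $d(f,N_w)\to0$.

## 5. Conclusions

For a Lipschitz first order system that does not vanish at the ends of its interval, representability is decided by the number of equilibria and by the singular part of the escape times. Under (3), representation for all initial conditions and all positive time costs $O(\varepsilon^{-1/(s+1)})$ neurons, with an exponent that does not depend on the multiplicities. We have not determined whether the logarithm or the speed restriction in the lower bound can be removed.

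In higher order, a representing network must be tangent to the local stable manifolds of hyperbolic saddles and of non-attracting hyperbolic closed orbits. This imposes infinitely many conditions, which a finite network generically cannot meet. A general positive theory for such systems must therefore change the architecture or weaken the notion of representation, for instance by discarding a small set of initial conditions as in [14].
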